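# GMRES ON (NEARLY) SINGULAR SYSTEMS WITH (NEARLY) NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let GMRES be applied to $Ax=b$ in exact arithmetic, starting from zero. We prove that, for every $\tau>1$ and every vector $x$, the $k$th residual satisfies
$$\|r_k\|\le \tau\|b-Ax\|+C\,(\sigma+\nu)\,\|x\|.$$
Here $\sigma$ is the smallest singular value of the next GMRES least-squares problem, $\nu$ is the nuclear-norm distance from $A$ to the normal matrices, and $C$ depends only on $\tau$. Nothing is assumed about the order, rank, condition number or spectrum of $A$. For normal $A$, this gives an upper bound on the condition number of the least-squares problem that is sharp up to an absolute constant. It also shows that $r_k$ lies within $C|\lambda_{k+1}|\,\|A^\dagger b\|$ of the least-squares residual, where $\lambda_{k+1}$ is the eigenvalue of $(k+1)$st largest modulus. Both bounds extend to consistent diagonalizable systems, with factors given by the eigenvector condition number. When $A$ is normal, or close enough to normal in the nuclear norm, stopping on either the residual or the conditioning gives the error bound of a smoothed spectral truncation. The proofs use Tolsa's theorem on analytic capacity, and the constants are not explicit.

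**Key Words.** GMRES method, singular or ill-conditioned linear systems, normal matrices, stopping rules, analytic capacity

**AMS(MOS) subject classifications.** 65F10, 65F22, 30C85

## 1. Introduction.

The GMRES method of Saad and Schultz [15] treats a linear system
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\ne0, \tag{1.1}$$
by choosing its $k$th iterate $x_k$ to solve
$$\min_{x\in\mathcal K_k}\|b-Ax\|,\qquad \mathcal K_k\equiv\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}. \tag{1.2}$$
Our aim is to bound the conditioning of (1.2), the residuals and the errors in ways that do not deteriorate as eigenvalues of $A$ approach zero. We take $x_0=0$, since other starting vectors amount to a translation.

Write $r_k=b-Ax_k$ and $\rho_k=\|r_k\|$. Let $A_k$ be the restriction of $A$ to $\mathcal K_k$. The condition number of (1.2) is $\kappa(A_k)=\|A_k\|/\sigma_{\min}(A_k)$, where
$$\sigma_{\min}(A_k)=\min\{\|Av\|:v\in\mathcal K_k,\ \|v\|=1\}$$
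is also the smallest singular value of the rectangular Arnoldi Hessenberg matrix. Following Brown and Walker [3], we speak of *breakdown* at step $k$ when $\dim A(\mathcal K_k)<k$.

Brown and Walker [3, Thm. 2.4] proved that GMRES reaches a least-squares solution before breakdown for all data exactly when $A$ and its adjoint have the same null-space. Normal matrices are the principal example. Under this condition, with $r_*$ denoting the least-squares residual, they also proved [3, Thm. 2.5] that
$$\kappa(A_{k+1})\ge\frac{\|A_{k+1}\|}{\|A\|}\cdot\frac{\rho_k}{\|r_k-r_*\|}\qquad\text{if } r_k\neq r_*. \tag{1.3}$$
Thus convergence on an inconsistent system forces ill-conditioning, and they recommended stopping when ill-conditioning appears.

This leaves open the converse: does ill-conditioning imply that GMRES has already done its work? The upper bounds on $\kappa(A_k)$ in [3] and in Morikuni and Rozložník [11] involve the inverse of $A$ on its range. They give little information when nonzero eigenvalues crowd the origin.

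Our main result, Theorem 2.6, supplies such a converse. Let $\|\cdot\|_*$ denote the nuclear norm, i.e., the sum of the singular values, and set
$$\nu(A)\equiv\min\{\|A-N\|_*:N\text{ normal}\}.$$
For each $\tau>1$ there is a constant $C$, depending on nothing else, such that
$$\rho_k\le\tau\|b-Ax\|+C\big(\sigma_{\min}(A_{k+1})+\nu(A)\big)\|x\|\qquad\text{for all }A,\ b,\ x,\ k. \tag{1.4}$$
The inequality is informative when $\nu(A)$ is small. For normal $A$, it says that (1.2) cannot become ill-conditioned while some vector of moderate norm has a substantially smaller residual than the current iterate. It also gives the convergence bound
$$\|r_k-r_*\|\le C\,|\lambda_{k+1}|\,\|A^\dagger b\|\qquad(A\text{ normal}), \tag{1.5}$$
where $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and $C$ is absolute. Up to the constant, this is the guarantee of the truncated singular value decomposition with $k$ terms. GMRES attains it with $k$ products with $A$, even if the eigenvalues surround the origin.

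*Example 1.1.* For a Hermitian positive semidefinite matrix, (1.5) follows from the residual polynomial $\prod_{j\le k}(1-z/\lambda_j)$, which is bounded by one at the remaining eigenvalues. That argument fails for general normal matrices. If $\lambda_1,\dots,\lambda_k$ are near $1$ and $\lambda_{k+1}$ is near $-1$, the same polynomial is about $2^k$ at $\lambda_{k+1}$.

*Example 1.2.* Some measure of nonnormality must appear in (1.4). In [3, Ex. 1.1], $Ae_1=0$, $Ae_2=e_1$ and $b=e_1$. Then $\rho_0=1$ and $\sigma_{\min}(A_1)=0$, although $x=e_2$ is an exact solution of norm one.

The standard convergence bounds do not give (1.5). Those of [15] require the spectrum to be located, and Moret's bound [10] contains $\|A^{-1}\|$. The complexity bounds of Chen et al. [5] for normal matrices assume an angular gap in the spectrum and grow with the condition number. Novati [14] studied the relation between Arnoldi-based methods and the singular values of compact operators, but we know of no uniform estimate such as (1.5).

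For ill-posed problems, the closest results are those of Nemirovskii [13] and Hanke [8]. They concern self-adjoint problems and use orthogonal polynomials on the real line. Calvetti, Lewis and Reichel [4] proved a regularization property of GMRES under the assumption that it terminates finitely on the exact data. The difficulties that arise for general matrices are discussed in [7].

Our proof writes a polynomial as a quotient of Cauchy transforms and controls the quotient through analytic capacity. This idea comes from work on bounded point evaluations: Thomson's theorem [16], Brennan's proof of it [2] by means of Tolsa's theorem [17], and the estimates of Aleman, Richter and Sundberg [1]. We need a quantitative version for polynomials of fixed degree that allows inconsistent data, arbitrary smoothness and a nonnormal perturbation.

In §2 we prove (1.4) and its consequences for conditioning and convergence. In §3 we analyze two stopping rules, and in §4 we give examples showing sharpness.

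Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\sigma_j(A)=\lambda_j=0$ for $j>n$. We set $\mathcal K_0=\{0\}$. The letters $c,C$ denote positive constants whose values may change between occurrences.

## 2. Theoretical discussion.

We address three questions:

- How much of a vector in $\mathcal K_{k+1}$ can lie along eigenvectors with small eigenvalues?
- How large can $\kappa(A_{k+1})$ be, given the residual?
- How slowly can the residual decrease?

We first record a simple fact. Suppose $\rho_k>0$ and $\sigma_{\min}(A_{k+1})>0$. Then $\dim\mathcal K_{k+1}=k+1$, since otherwise $A$ would map $\mathcal K_k=\mathcal K_{k+1}$ onto itself and $\rho_k$ would vanish. In particular, there is no breakdown through step $k+1$. The Courant–Fischer theorem now gives
$$\rho_k>0\quad\Longrightarrow\quad\sigma_{\min}(A_{k+1})\le\sigma_{k+1}(A). \tag{2.1}$$

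The next three lemmas concern functions of a complex variable. Fix points $\lambda_1,\dots,\lambda_n\in\mathbb C$. By a *path* we mean a polygonal path of positive diameter that avoids these points. A *Cauchy sum* is an expression
$$S(z)=\sum_i\frac{a_i}{\lambda_i-z},$$
where the $a_i$ belong to a finite-dimensional complex Hilbert space. Its *mass* is $\sum_i\|a_i\|$. For matrix coefficients we use the Frobenius norm.

**LEMMA 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Given $J$ Cauchy sums and a path $\Gamma$, there is a point of $\Gamma$ at which each sum has norm at most $JC_0/\operatorname{diam}\Gamma$ times its mass.*

*Proof.* We use two published results. All constants in them are absolute.

(a) Every compact set supports a positive measure $\mu$ whose total mass is at least a constant times the analytic capacity of the set, which gives mass at most $r$ to every disc of radius $r$, and for which the truncated Cauchy integral operators have norm at most a constant on $L^2(\mu)$. This is Tolsa's theorem [17]; see also [18, Thms. 4.14 and 6.1].

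(b) For such a $\mu$, every finite complex measure $\xi$, and all $\epsilon,h>0$,
$$\mu\Big\{z:\Big|\int_{|w-z|>\epsilon}\frac{d\xi(w)}{w-z}\Big|>h\Big\}\le \frac{C\|\xi\|}{h},$$
where $\|\xi\|$ is the total variation. See [12] and [18, Ch. 2].

A compact connected set has analytic capacity at least one quarter of its diameter [18, Ch. 1]. We may therefore take $\mu$ on $\Gamma$ with $\mu(\Gamma)\ge c\operatorname{diam}\Gamma$.

Let $S$ be a scalar Cauchy sum of mass $M$. Apply (b) with $\epsilon$ smaller than the distance from $\Gamma$ to the $\lambda_i$. This gives
$$\int|S|^{1/2}d\mu\le\int_0^\infty\min\{\mu(\Gamma),CM/h^2\}\,dh=2\big(CM\mu(\Gamma)\big)^{1/2}.$$

If $S$ is vector-valued, apply this estimate to $g^*S$, where $g$ is a standard complex Gaussian vector, and take expectations. We have $\mathbb E|g^*a|^{1/2}=c\|a\|^{1/2}$ with $c$ absolute, and $\mathbb E|g^*a|\le\|a\|$. Jensen's inequality yields
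$$\int\|S\|^{1/2}d\mu\le C\big(M\mu(\Gamma)\big)^{1/2}.$$
Hence $\min_\Gamma\|S\|\le C_0M/\operatorname{diam}\Gamma$.

For $J$ sums, discard those of mass zero, divide each of the others by its mass, and stack them into one sum of mass at most $J$. □

**LEMMA 2.2.** *Let $y$ be a vector-valued polynomial and let $0<r<r'$. Suppose that every path in the annulus $r\le|z|\le r'$ joining its two boundary circles contains a point where $\|y\|\le M$. Then $\|y(z)\|\le M$ for $|z|\le r$.*

*Proof.* Otherwise, some component of the open set $\{\|y\|>M\}$ meets the disc $|z|<r$. By the maximum principle, this component is unbounded. It remains open and connected when the $\lambda_i$ are removed. It therefore contains a path from $|z|<r$ to $|z|>r'$, and a portion of that path contradicts the hypothesis. □

**LEMMA 2.3.** *Let $Q$ be a polynomial of degree less than $m$, and let $s>0$. The annulus $s\le|z|\le2s$ contains a concentric closed annulus of width $s/(3m)$ on which $|Q(z)|\ge(7m)^{-m}|Q(0)|$.*

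*Proof.* Assume $Q(0)\neq0$, and divide $[s,2s]$ into $m$ equal intervals. The interior of one of them contains the modulus of no zero of $Q$. If $|z|$ lies in the middle third of that interval, then every zero $\zeta$ satisfies $|\zeta-z|\ge s/(3m)$, and so
$$|1-z/\zeta|\ge\frac{|\zeta-z|}{|\zeta-z|+2s}\ge\frac1{7m}.$$
Multiply these inequalities. □

We now return to (1.1). Fix a decomposition
$$A=N+E,\qquad N\text{ normal},\qquad\eta\equiv\|E\|_*.$$
After a unitary change of basis, $N=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $P_s$ be the orthogonal projector onto the coordinates with $|\lambda_i|\le s$. For $t>0$ and an integer $m\ge0$, define
$$\|x\|_{t,m}\equiv\Big(\sum_i\min\{1,t/|\lambda_i|\}^{2m}|x_i|^2\Big)^{1/2},$$
where the $x_i$ are the coordinates of $x$ and the minimum is $1$ if $\lambda_i=0$. This is a smoothed version of $\|P_tx\|$. It is continuous and nondecreasing in $t$, and $\|x\|_{t,0}=\|x\|$. Moreover,
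$$\|P_tx\|\le\|x\|_{t,m}\le\|x\|,\qquad \|x\|_{Lt,m}\le L^m\|x\|_{t,m}\quad(L\ge1),$$
and, since $\|Nx\|_{t,m+1}\le t\|x\|_{t,m}$,
$$\|b\|_{t,m+1}\le\|b-Ax\|+\eta\|x\|+t\|x\|_{t,m}\qquad\text{for all }x. \tag{2.2}$$

By the singular value decomposition, $E=FG^*$ with $\|F\|_F=\|G\|_F=\eta^{1/2}$. Given a polynomial $p$, put $v=p(A)b$. Polynomial division gives a vector polynomial $w$ with
$$(A-z)w(z)=v-p(z)b,$$
and $w(z)\in\mathcal K_k$ for every $z$ if $\deg p\le k$. With $y(z)=G^*w(z)$, this identity reads
$$(N-z)w(z)=v-p(z)b-Fy(z). \tag{2.3}$$
For $z$ not an eigenvalue of $N$, write $R=(N-z)^{-1}$. Then
$$y=G^*Rv-p\,G^*Rb-G^*RFy. \tag{2.4}$$

Given a scale $s>0$, call a Cauchy sum *$L$-controlled* at $z$ if its norm there is at most $L/s$ times its mass. Consider the three sums
$$G^*RF,\qquad G^*Rv,\qquad G^*RP_{4s}b. \tag{2.5}$$
By the Cauchy–Schwarz inequality, their masses are at most $\eta$, $\eta^{1/2}\|v\|$ and $4\eta^{1/2}\|b\|_{s,1}$. For $|z|\le2s$ and $|\lambda_i|>4s$ we have $|\lambda_i-z|\ge|\lambda_i|/2$, so
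$$\|G^*R(I-P_{4s})b\|\le2\eta^{1/2}\|b\|_{s,1}/s.$$
Suppose $L\ge1$ and $L\eta\le s/2$. At any point with $|z|\le2s$ where the sums (2.5) are $L$-controlled, (2.4) now gives
$$\|y(z)\|\le\frac{12L\eta^{1/2}}{s}\big(\|v\|+|p(z)|\,\|b\|_{s,1}\big). \tag{2.6}$$

**LEMMA 2.4.** *There are absolute constants $c,C$ such that, if $\eta\le cs$ and $|p(z)|\le M$ for $|z|\le2s$, then*
$$\big\|P_s\big(p(A)b-p(N)b\big)\big\|\le\frac{C\eta}{s}\big(\|p(A)b\|+M\|b\|_{s,1}\big).$$

*Proof.* A path crossing $s\le|z|\le2s$ has diameter at least $s$. By Lemma 2.1, it contains a point where (2.6) holds with $L=3C_0$. Lemma 2.2 gives
$$\|y(z)\|\le\frac{36C_0\eta^{1/2}}{s}\big(\|v\|+M\|b\|_{s,1}\big),\qquad|z|\le s.$$
At $z=\lambda_i$, the $i$th coordinate of (2.3) is $v_i-p(\lambda_i)b_i=f_iy(\lambda_i)$, where $f_i$ is the $i$th row of $F$. Square the moduli, sum over $|\lambda_i|\le s$, and use $\sum_i\|f_i\|^2=\eta$. □

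The following theorem answers the first question. As long as the residual exceeds the smoothed size of the part of $b$ below scale $t$, no vector in the Krylov subspace can be concentrated far below that scale.

**THEOREM 2.5.** *For each integer $m\ge1$ and each $\tau>1$, there are $\theta,c_*\in(0,1)$, depending only on $m$ and $\tau$, with the following property. Suppose $t>0$ and*
$$\rho_k\ge\tau\|b\|_{t,m},\qquad\eta\le c_*t,\qquad\eta\|b\|_{t,1}\le c_*t\rho_k. \tag{2.7}$$
*Then, for every polynomial $p$ of degree at most $k$ and $v=p(A)b$,*

(i) $|p(z)|\le2\|v\|/\rho_k$ *for* $|z|\le2\theta t$;

(ii) $\|(I-P_{\theta t})v\|\ge2\theta\|v\|$;

(iii) $\|Av\|\ge\theta^2t\|v\|$.

*Proof.* Since $b\ne0$, (2.7) implies $\rho_k>0$. Scale $b$ so that $\rho_k=1$, and put $u=r_k$. Because $u\perp A(\mathcal K_k)$, we have $u^*b=1$ and $u^*v=p(0)$. In particular, $|p(0)|\le\|v\|$.

Set $\alpha_i=\bar u_ib_i$ and $\beta=1-1/\tau$. By (2.7) and the Cauchy–Schwarz inequality,
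$$\sum_i\alpha_i=1,\qquad\sum_i|\alpha_i|\min\{1,t/|\lambda_i|\}^m\le1-\beta. \tag{2.8}$$
Orthogonality also gives $0=u^*Aw=u^*(Nw+Fy)$. Substituting $w$ from (2.3) and using $NR=I+zR$, we obtain
$$p(z)\Phi(z)=u^*v+z\,u^*Rv-z\,u^*RFy(z),\qquad\Phi(z)\equiv\sum_i\frac{\alpha_i\lambda_i}{\lambda_i-z}. \tag{2.9}$$
We shall find an annulus such that every path crossing it contains a point where $\Phi$ is not small and the right side of (2.9) is controlled.

*Choice of scale.* Define constants, depending only on $m$ and $\tau$, by
$$L=18mC_0,\qquad\beta_1=\tfrac12\beta(7m)^{-m},\qquad\epsilon=\frac{\beta_1}{4^{m+1}L+2^{m+1}},\qquad c_1=\tfrac14e^{-2/\epsilon}.$$
Let
$$H(s)=\sum_{\lambda_i\ne0}|\alpha_i|\min\{|\lambda_i|/s,\ (s/|\lambda_i|)^m\}.$$
The integral of the $i$th minimum against $ds/s$ over $(0,t)$ is at most $2\min\{1,t/|\lambda_i|\}^m$. Hence $\int_0^tH(s)\,ds/s\le2$ by (2.8). The interval $[c_1t,t/4]$ has logarithmic length $2/\epsilon$, so it contains an $s$ with $H(s)\le\epsilon$. Fix this $s$.

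*Decomposition of $\Phi$.* Let $\Phi_0$ consist of the terms of $\Phi$ with $|\lambda_i|\le4s$. Its mass is at most
$$4^{m+1}sH(s)\le4^{m+1}s\epsilon.$$
In the other terms, use
$$\frac{\lambda}{\lambda-z}=\sum_{j<m}(z/\lambda)^j+\frac{(z/\lambda)^m}{1-z/\lambda}.$$
This gives a polynomial $Q$ of degree less than $m$ such that
$$|\Phi(z)-\Phi_0(z)-Q(z)|\le2^{m+1}\epsilon,\qquad|z|\le2s.$$
We need no upper bound on the coefficients of $Q$. Since $4s\le t$, (2.8) shows that
$$|Q(0)|=\Big|1-\sum_{|\lambda_i|\le4s}\alpha_i\Big|\ge\beta.$$
Lemma 2.3 therefore provides an annulus of width $s/(3m)$, contained in $s\le|z|\le2s$, on which $|Q|\ge2\beta_1$.

*Bound on $p$.* Take any path in this annulus joining its boundary circles. By Lemma 2.1, it contains a point $z$ at which six sums are $L$-controlled: the three in (2.5), together with $\Phi_0$, $u^*Rv$ and $u^*RF$. The last two have masses at most $\|v\|$ and $\eta^{1/2}$. At this point, the choice of $\epsilon$ gives $|\Phi(z)|\ge\beta_1$.

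Require $24L^2c_*/c_1\le\beta_1/2$. By (2.7), both $\eta/s$ and $\eta\|b\|_{s,1}/s$ are at most $c_*/c_1$. Thus (2.6) applies, and (2.9) gives
$$\beta_1|p(z)|\le3L\|v\|+\frac{24L^2\eta}{s}\big(\|v\|+|p(z)|\,\|b\|_{s,1}\big)\le4L\|v\|+\frac{\beta_1}2|p(z)|.$$
With $C_1=8L/\beta_1$, Lemma 2.2 now shows that
$$|p(z)|\le C_1\|v\|,\qquad|z|\le s.$$

*Conclusion.* Put $\theta=\beta c_1/(16C_1)$. By the Schwarz lemma, $|p(z)-p(0)|\le2C_1\|v\||z|/s$ for $|z|\le s$. Therefore
$$|p(z)|\le(1+\beta/4)\|v\|,\qquad|z|\le2\theta t,$$
which proves (i).

Next, $\|P_{\theta t}b\|\le\|b\|_{t,m}\le1-\beta$. Decrease $c_*$, if necessary, so that Lemma 2.4 applies at scale $\theta t$ and gives
$$\|P_{\theta t}v\|\le\Big[(1+\beta/4)(1-\beta)+\frac{3Cc_*}{\theta}\Big]\|v\|\le(1-\beta/2)\|v\|.$$
This proves (ii), since $2\theta\le\beta/2$.

Finally, require $c_*\le\theta^2$. Then
$$\|Av\|\ge\|Nv\|-\eta\|v\|\ge(2\theta^2-c_*)t\|v\|\ge\theta^2t\|v\|,$$
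which proves (iii). □

We can now prove the main result.

**THEOREM 2.6.** *For each $\tau>1$ there is a constant $C$, depending only on $\tau$, such that for every system* (1.1), *every $k\ge0$ and every $x\in\mathbb C^n$,*
$$\rho_k\le\tau\|b-Ax\|+C\big(\sigma_{\min}(A_{k+1})+\nu(A)\big)\|x\|.$$
*The same inequality holds with $\sigma_{k+1}(A)$ in place of $\sigma_{\min}(A_{k+1})$.*

*Proof.* Choose $N$ so that $\eta=\nu(A)$, and take $\theta,c_*$ from Theorem 2.5 with $m=1$. Let
$$t>\max\{\sigma_{\min}(A_{k+1})/\theta^2,\ \eta/c_*\}.$$
If $\rho_k\ge\tau\|b\|_{t,1}$, then all three conditions in (2.7) hold, and conclusion (iii) contradicts the choice of $t$. Hence, by (2.2),
$$\rho_k<\tau\|b\|_{t,1}\le\tau\|b-Ax\|+\tau(\eta+t)\|x\|.$$
Let $t$ decrease to its lower limit. The last assertion follows from (2.1). □

If $A$ is normal and $\sigma_{\min}(A_{k+1})=0$, we may let $\tau$ tend to $1$ and conclude that $r_k=r_*$. This recovers the conclusion of [3, Thm. 2.4] for normal matrices. Theorem 2.6 extends it from exact rank deficiency to approximate rank deficiency, uniformly in the order and spectrum of $A$.

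For normal $A$, we have $Ar_*=0$, and $r_*$ is orthogonal to the range of $A$. It follows that $r_k-r_*$ is the $k$th GMRES residual for the consistent right-hand side $b-r_*=AA^\dagger b$. This observation leads to an upper bound accompanying (1.3).

**THEOREM 2.7.** *There is an absolute constant $C$ such that, if $A$ is normal and $r_k\ne r_*$, then*
$$\kappa(A_{k+1})\le C\cdot\frac{\|A_{k+1}\|\,\|A^\dagger b\|}{\|r_k-r_*\|}\cdot\frac{\rho_k}{\|r_k-r_*\|}. \tag{2.10}$$

*Proof.* Put $\varepsilon=\|r_k-r_*\|$. For $\deg p\le k$, write
$$v=p(A)b=p(0)r_*+v',\qquad v'=p(A)(b-r_*).$$
The minimal residual property for $b-r_*$ gives $|p(0)|\varepsilon\le\|v'\|$. Since $v'\perp r_*$ and $\rho_k^2=\|r_*\|^2+\varepsilon^2$, it follows that $\|v\|\le(\rho_k/\varepsilon)\|v'\|$.

Apply Theorem 2.6 to $b-r_*$, with $x=A^\dagger b$ and $\tau=2$. We obtain
$$\|Av\|=\|Av'\|\ge\frac{\varepsilon\|v'\|}{C\|A^\dagger b\|}\ge\frac{\varepsilon^2\|v\|}{C\rho_k\|A^\dagger b\|},$$
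which is (2.10). □

The last factor in (2.10) is the one that appears in (1.3), and it equals one for a consistent system. The preceding factor takes the place of the condition number of $A$ on its range. Small eigenvalues enter it only through the size of the solution and the residual.

**THEOREM 2.8.** *Order the eigenvalues of $A$ by decreasing modulus. There is an absolute constant $C$ such that the following hold for all $k\ge0$.*

(a) *If $A$ is normal, then $\|r_k-r_*\|\le C|\lambda_{k+1}|\,\|A^\dagger b\|$.*

(b) *If $A=X\Lambda X^{-1}$ with $\Lambda$ diagonal, and $b=Ax$, then*
$$\rho_k\le C\kappa(X)\,|\lambda_{k+1}|\,\|x\|,\qquad\sigma_{\min}(A_{k+1})\ge\frac{\rho_k}{C\kappa(X)^2\|x\|}.$$

*Proof.* Part (a) is trivial if $b=r_*$. Otherwise, apply the last assertion of Theorem 2.6 to $b-r_*$, noting that $\sigma_{k+1}(A)=|\lambda_{k+1}|$.

For (b), let $\hat\rho$ and $\hat\sigma$ be the counterparts of $\rho_k$ and $\sigma_{\min}(A_{k+1})$ for the matrix $\Lambda$ and right-hand side $X^{-1}b$. The two Krylov subspaces correspond under $X$, so $\rho_k\le\|X\|\hat\rho$ and $\hat\sigma\le\kappa(X)\sigma_{\min}(A_{k+1})$. Theorem 2.6 gives
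$$\hat\rho\le C\min\{\hat\sigma,|\lambda_{k+1}|\}\,\|X^{-1}\|\,\|x\|,$$
and both estimates follow. □

## 3. Practical stopping rules under (near) singularity.

Suppose now that we wish to approximate a vector $x$ for which $b-Ax$ is small. The difference may represent inconsistency or errors in the data. We keep the decomposition $A=N+E$ and the notation of §2.

If $A=N$ and $\|b-Ax\|\le\delta$, then inverting only the eigenvalues of modulus greater than $t$ gives an error of at most $\|P_tx\|+\delta/t$. The smoothed form of this bound, at the best truncation level, is
$$e_m(x,\delta)\equiv\inf_{t>0}\big(\|x\|_{t,m}+\delta/t\big).$$
We first show that the usual residual test attains it up to a constant.

**THEOREM 3.1.** *For each integer $m\ge1$ and each $\tau>1$, there are constants $c,C$, depending only on $m$ and $\tau$, with the following property. Suppose $\delta>0$, $\|b-Ax\|\le\delta$ and $\eta\|x\|\le c\delta$. Then GMRES reaches, without breakdown, a first index $k$ with $\rho_k\le\tau\delta$, and*
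$$\|x_k-x\|\le Ce_m(x,\delta). \tag{3.1}$$
*If $k\ge1$, then $\sigma_k(A)\ge\sigma_{\min}(A_k)\ge c\delta/e_m(x,\delta)$.*

*Proof.* If $x=0$, then $k=0$ and there is nothing to prove. Otherwise, put $a=\min\{1,(\sqrt\tau-1)/2\}$ and choose $t>0$ so that
$$t\|x\|_{t,m}=a\delta.$$
Considering separately the values above and below $t$ in the infimum shows that $e_m(x,\delta)\ge a\delta/t$. Also $t\ge a\delta/\|x\|$, so $\eta\le(c/a)t$. If $c\le a$, then (2.2) gives
$$\|b\|_{t,m+1}\le\sqrt\tau\,\delta,\qquad\eta\|b\|_{t,1}\le\eta(2\delta+t\|x\|)\le(3c/a)\,t\delta. \tag{3.2}$$

For sufficiently small $c$, Theorem 2.5 therefore applies, with parameters $m+1$ and $\sqrt\tau$, at every index $j$ with $\rho_j>\tau\delta$. At each such index, $\sigma_{\min}(A_{j+1})\ge\theta^2t$. By (2.1) and the remarks preceding it, the stopping index $k$ exists and is reached without breakdown. The asserted bounds on the singular values follow as well.

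It remains to show that $\|x_k-x\|\le C\delta/t$. Put $s=\theta t$. For the large eigenvalues,
$$s\|(I-P_s)(x_k-x)\|\le\|N(x_k-x)\|\le(\tau+1)\delta+\eta\|x_k-x\|. \tag{3.3}$$
For the small eigenvalues, we claim that
$$\|P_s(x_k-x)\|\le C\delta/t+C(\eta/t)\|x_k-x\|. \tag{3.4}$$
If $k=0$, this follows from $\|P_sx\|\le a\delta/t$.

Let $k\ge1$. Write $x_j=q_j(A)b$, with $\deg q_j<j$ and $q_0=0$, and put $p_j(z)=1-zq_j(z)$. Use Theorem 2.5 at index $k-1$. Conclusion (i) gives $|p_{k-1}|\le2$ on the disc $|z|\le2s$. By the maximum principle, $|q_{k-1}|\le3/(2s)$ on that disc.

Furthermore, $\|A(x_k-x_{k-1})\|\le\rho_{k-1}$ by orthogonality. Conclusion (iii) gives $\|x_k-x_{k-1}\|\le\rho_{k-1}/(\theta^2t)$, and then (i) gives $|q_k-q_{k-1}|\le2/(\theta^2t)$ on the same disc. Thus
$$|q_k(z)|\le C/t,\qquad|p_k(z)|\le C,\qquad|z|\le2s.$$
Lemma 2.4, together with (3.2) and $\eta\|x\|\le c\delta$, yields
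$$\|P_s(x_k-q_k(N)b)\|\le\frac{C\eta}{t}\Big(\|x_k\|+\frac{\|b\|_{t,1}}t\Big)\le\frac{C\eta}t\|x_k-x\|+\frac{C\delta}t.$$
On the other hand,
$$x-q_k(N)b=p_k(N)x-q_k(N)(b-Nx).$$
Since $\|P_sx\|\le a\delta/t$ and $\|b-Nx\|\le2\delta$, the projection of this vector by $P_s$ has norm at most $C\delta/t$. This proves (3.4).

Add the bounds (3.3) and (3.4) for the two components of the error. Because $\eta/t\le c/a$, the terms containing $\|x_k-x\|$ can be absorbed on the left when $c$ is small enough. □

For example, let $x=|N|^\gamma h$ with $\gamma>0$, where $|N|=(N^*N)^{1/2}$. For $m\ge\gamma$ we have $\|x\|_{t,m}\le t^\gamma\|h\|$, and (3.1) becomes
$$\|x_k-x\|\le C\,\delta^{\gamma/(\gamma+1)}\|h\|^{1/(\gamma+1)}.$$
This is the optimal order familiar from the self-adjoint theory [8], [13]. The stopping rule uses neither $\gamma$ nor $m$.

We next treat stopping on the conditioning of (1.2), as proposed in [3, §3]. We use a threshold on the smallest singular value itself, rather than on an estimate of it. No bound on the data error is needed to apply this rule.

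**THEOREM 3.2.** *For each integer $m\ge1$ there are constants $c,C$, depending only on $m$, with the following property. Let $\alpha>0$ and $\eta\le c\alpha$. Let $k$ be the first index for which $\rho_k=0$ or $\sigma_{\min}(A_{k+1})<\alpha$. Then $x_k$ is determined without breakdown, $k$ is at most the number of singular values of $A$ that are at least $\alpha$, and every $x\in\mathbb C^n$ satisfies*
$$\|x_k-x\|\le C\Big(\|x\|_{\alpha,m}+\frac{\|b-Ax\|+\eta\|x\|}{\alpha}\Big).$$

*Proof.* The assertions about $k$ follow from (2.1) and the remarks preceding it. Put
$$D=\|b-Ax\|+\eta\|x\|+\alpha\|x\|_{\alpha,m},$$
which is positive because $b\ne0$. Take $\theta,c_*$ from Theorem 2.5 with parameters $m+1$ and $2$. Let $t=\alpha/\theta^2$ and require $c\le c_*$.

If $\rho_k>0$, conclusion (iii) of that theorem fails, so the first or third condition in (2.7) fails. In every case, (2.2) gives
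$$\rho_k\le\max\Big\{2\|b\|_{t,m+1},\ \frac{\eta\|b\|_{t,1}}{c_*t}\Big\}\le CD.$$

Choose $\delta=C'D$, with $C'$ depending only on $m$ and so large that $\rho_k\le2\delta$ and Theorem 3.1 applies with $\tau=2$. Its stopping index $j$ satisfies $j\le k$ and
$$\|x_j-x\|\le C\big(\|x\|_{\alpha,m}+\delta/\alpha\big)\le CD/\alpha.$$
If $j<k$, then $x_k-x_j\in\mathcal K_k$ and $\sigma_{\min}(A_k)\ge\alpha$. Hence $\|x_k-x_j\|\le\rho_j/\alpha\le2\delta/\alpha$, which completes the proof. □

Thus the threshold that guards against ill-conditioning also acts as a spectral truncation level. The iterate to be returned is the last one before the threshold is crossed.

Since the constants do not depend on $n$, the error bound passes to operators.

**COROLLARY 3.3.** *Let $A$ be a bounded normal operator on a Hilbert space, and define $\|x\|_{t,m}$ through its spectral measure. Suppose $\tau>1$, $\delta>0$ and $\|b-Ax\|\le\delta$. If there is a first index $k$ with $\rho_k\le\tau\delta$, then* (3.1) *holds. Such an index always exists when $A$ is compact.*

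*Proof.* Approximate $A$ in norm by Borel functions of $A$ that take finitely many values. For each approximant, $b$ and $x$ lie in a finite-dimensional reducing subspace.

If $k\ge1$, then $\rho_k<\rho_{k-1}$, so $Ab,\dots,A^kb$ are independent. Consequently $x_k$, $\rho_k$ and $\rho_{k-1}$ depend continuously on $A$. For $\delta'$ slightly larger than $\delta$, all sufficiently close approximants therefore satisfy the hypotheses of Theorem 3.1 with $\eta=0$ and have stopping index $k$. The same is true if $k=0$. Pass to the limit for each fixed $t$, and then let $\delta'$ decrease to $\delta$.

If $A$ is compact, only finitely many eigenvalues lie outside the disc $|z|\le t$. Runge's theorem gives polynomials converging to one uniformly on this disc and to zero at those eigenvalues. Hence $\lim_k\rho_k\le\|P_tb\|\le\delta+t\|x\|$, which is less than $\tau\delta$ for small $t$. □

The term $E$ also accommodates errors in the Arnoldi process. Suppose the computed Hessenberg matrix is exact for data $A+\Delta A$ and $b+\Delta b$, as it is for the Householder implementation [6]. Then the results for matrices apply to these data, with $\eta$ increased by at most $\|\Delta A\|_*$ and $\|b-Ax\|$ increased by at most $\|\Delta b\|+\|\Delta A\|\,\|x\|$. This remark does not cover rounding in the final triangular solve or loss of orthogonality in Gram–Schmidt implementations.

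## 4. Examples.

The following examples are worked out exactly.

*Example 4.1.* Theorems 2.7 and 2.8(a) are sharp up to their constants at every step. Let $Z$ be the cyclic shift of order $\ell>k$, and take
$$A=\begin{pmatrix}0&0\\0&\lambda Z\end{pmatrix},\qquad b=\begin{pmatrix}d\\ \varepsilon e_1\end{pmatrix},\qquad\lambda,\varepsilon>0,\quad d\ge0.$$
The space $A(\mathcal K_k)$ is orthogonal to $b$, so $r_k=b$. Moreover, $\|r_k-r_*\|=\varepsilon$ and $\|A^\dagger b\|=\varepsilon/\lambda$. The vectors $b,Ab,\dots,A^kb$ are mutually orthogonal, as are their images under $A$. Therefore
$$\|r_k-r_*\|=|\lambda_{k+1}|\,\|A^\dagger b\|,\qquad\sigma_{\min}(A_{k+1})=\frac{\lambda\varepsilon}{\rho_k}=\frac{\|r_k-r_*\|^2}{\rho_k\|A^\dagger b\|}.$$
Both bounds hold with equality when $C$ is replaced by $1$, for any degree of inconsistency $d/\varepsilon$.

*Example 4.2.* The nuclear norm in Theorem 2.6 cannot be replaced by the spectral norm. For even $n$, define
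$$Ae_j=\sin(\pi j/n)\,e_{j+1}\quad(j<n),\qquad Ae_n=0.$$
Then $\|A\|=1$ and $\|A^*A-AA^*\|\le2\pi/n$. By Lin's theorem [9], matrices of norm at most one whose self-commutators tend to zero in norm have spectral-norm distance to the normal matrices tending to zero, whatever their orders.

Now take $x=e_{n/2}$ and $b=Ax=e_{n/2+1}$. Every $A(\mathcal K_k)$ is orthogonal to $b$, so $\rho_k=1$ for all $k$. But $e_n\in\mathcal K_{n/2}$, so $\sigma_{\min}(A_{n/2})=0$. With the spectral-norm distance in place of $\nu(A)$, the right side of (1.4) at $k=n/2-1$ would tend to zero, while the left side equals one.

## 5. Summary discussion.

Theorem 2.6 relates the GMRES residual to the conditioning of the least-squares problem, without reference to the order of $A$ or its smallest nonzero singular value. For normal matrices, ill-conditioning can appear only when no vector of moderate norm has a substantially smaller residual. This yields the sharp upper bound (2.10) on the condition number. It also yields convergence to the least-squares residual at the rate of decay of the eigenvalues, whatever their arguments.

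In §3, the same analysis shows that a residual test and a conditioning test each give the error bound of a smoothed spectral truncation. These results hold for normal matrices and for perturbations of them that are sufficiently small in the nuclear norm.

Two limitations remain. The constants come from singular integral estimates, and we have not determined realistic numerical values for them. Also, the bounds say little about a matrix that is far from normal in the nuclear norm and has no well-conditioned eigenvector basis. Examples 1.2 and 4.2 show that some restriction on nonnormality is necessary.

## REFERENCES

[1] A. Aleman, S. Richter, and C. Sundberg, *Nontangential limits in $\mathcal P^t(\mu)$-spaces and the index of invariant subspaces*, Ann. of Math., 169 (2009), pp. 449–490.

[2] J. E. Brennan, *Thomson's theorem on mean square polynomial approximation*, St. Petersburg Math. J., 17 (2006), pp. 217–238.

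[3] P. N. Brown and H. F. Walker, *GMRES on (nearly) singular systems*, Tech. Rep. CRPC-TR94387, Rice University, 1994; also SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51. Numbering follows the report.

[4] D. Calvetti, B. Lewis, and L. Reichel, *On the regularizing properties of the GMRES method*, Numer. Math., 91 (2002), pp. 605–625.

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[6] J. Drkošová, A. Greenbaum, M. Rozložník, and Z. Strakoš, *Numerical stability of GMRES*, BIT, 35 (1995), pp. 309–330.

[7] S. Gazzola, S. Noschese, P. Novati, and L. Reichel, *Arnoldi decomposition, GMRES, and preconditioning for linear discrete ill-posed problems*, Appl. Numer. Math., 142 (2019), pp. 102–121.

[8] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[9] H. Lin, *Almost commuting selfadjoint matrices and applications*, Fields Inst. Commun., 13 (1997), pp. 193–233.

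[10] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[11] K. Morikuni and M. Rozložník, *On GMRES for singular EP and GP systems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1033–1048.

[12] F. Nazarov, S. Treil, and A. Volberg, *Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces*, Internat. Math. Res. Notices, 1998, no. 9, pp. 463–487.

[13] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986), no. 2, pp. 7–16.

[14] P. Novati, *Some properties of the Arnoldi-based methods for linear ill-posed problems*, SIAM J. Numer. Anal., 55 (2017), pp. 1437–1455.

[15] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

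[16] J. E. Thomson, *Approximation in the mean by polynomials*, Ann. of Math., 133 (1991), pp. 477–507.

[17] X. Tolsa, *Painlevé's problem and the semiadditivity of analytic capacity*, Acta Math., 190 (2003), pp. 105–149.

[18] X. Tolsa, *Analytic Capacity, the Cauchy Transform, and Non-homogeneous Calderón–Zygmund Theory*, Progress in Mathematics 307, Birkhäuser, Cham, 2014.
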